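# A short proof of the local estimates and of the Strong Maximum Principle for minimizers of convex functionals with a gauge symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local estimates of Goncharov and Santos for continuous finite-energy minimizers of $\int_\Omega f(\rho_F(\nabla u))\,dx$. Here $f\ge0$ is convex and lower semicontinuous with $f(0)=0$, and $\rho_F$ is the gauge of a convex body containing the origin in its interior. No smoothness or strict convexity is assumed. We compare the minimizer with a strict subsolution, so that one integration by parts covers all cases. The Strong Maximum Principle follows when $f'_+(0)=0$ and $f$ vanishes only at zero. When $f$ vanishes on a nontrivial interval and $F$ is smooth, a single comparison with a cone gives their one-point principle on densely star-shaped domains and their multi-point principle on convex domains.

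**Key words:** Strong Maximum Principle, strict subsolutions, comparison with cones, Minkowski functional

**Mathematics Subject Classification:** 49J10, 49N15, 35B50

## 1 Introduction

A minimizer of a convex integral functional may obey a maximum principle even when no Euler–Lagrange equation is available. Consider the functional

$$I(u)=\int_\Omega L(\nabla u(x))\,dx \tag{1.1}$$

with prescribed boundary values. The lagrangean $L$ satisfies the *Strong Maximum Principle* (SMP) if, on a connected domain, no nonconstant continuous minimizer of finite energy attains its minimum or maximum in the interior. Cellina [2] characterized the rotationally invariant convex lagrangeans with this property.

For $L=f\circ\rho_F$, where $\rho_F$ is the gauge of a convex body $F$, a comparison theorem was obtained in [3] for strictly convex $F$. Goncharov and Santos [6] treated arbitrary $F$. Their basic result [6, Theorem 1] bounds a minimizer by a cone near a point where it is sufficiently far from an extremal level. From it they derived the SMP and several generalized principles, which they developed further in [7].

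Following Cellina, the proof in [6] compares the minimizer with an exact radial solution, whose flux has magnitude proportional to $r^{1-n}$. A measurable selection and an integration in polar coordinates show that the maximum of the two functions is again a minimizer. Since $L$ need not be strictly convex, this does not yet order them. One must still analyse equality in the subgradient inequality, compute the subdifferential of the conjugate lagrangean, and discard the spheres corresponding to affine pieces of $f$. Dimension one requires a separate argument.

We use a flux that decays like $r^{-n}$ instead. Its divergence is strictly positive, so raising the minimizer to the barrier would strictly lower the energy. No equality case arises, and none of the steps just listed is needed.

The form of the barrier, an integral of the derivative of $f^*$, is taken from [2, 3, 6]. Making a barrier strict is Hopf's classical device (see [10]). Radial subsolutions are used in [1] together with strict convexity. Related comparison principles for minimizers appear in [8] and in [9, Proposition 3.2], where a reaction term is present and strict convexity is not required. Our contribution is the observation that a strict barrier is available under the hypotheses of [6] and removes the difficult part of the proof.

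Section 2 fixes the notation. In Section 3 we prove the local estimates at full strength, including the asymmetric one-dimensional version, and in Section 4 we deduce the SMP. Sections 5 and 6 concern functions $f$ that vanish on a nontrivial interval. There one comparison with a cone, in the spirit of [4], replaces the continuation and induction arguments of [6, Theorems 4–6]. We use only textbook facts about convex and Sobolev functions.

## 2 Preliminaries

Throughout, $\Omega\subset\mathbb R^n$ is open and bounded. A *minimizer* is a function $u\in W^{1,1}(\Omega)\cap C(\Omega)$ such that $I(u)<+\infty$ and $I(u)\le I(u+v)$ for all $v\in W^{1,1}_0(\Omega)$. The reflection

$$u(x)\longmapsto -u(-x) \tag{2.1}$$

takes minimizers on $\Omega$ to minimizers on $-\Omega$ for the same $L$. It therefore exchanges statements about minima and maxima.

We use the standard truncation rule (see [5, Section 7.4]). Let $w$ be Lipschitz on an open set $G\subset\Omega$, and suppose that $v=(w-u)^+$ vanishes outside a compact subset of $G$. Then $v$, extended by zero, belongs to $W^{1,1}_0(\Omega)$. Moreover $\nabla(u+v)=\nabla w$ a.e. on $\{v>0\}$, and $\nabla v=0$ a.e. elsewhere.

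Let $F\subset\mathbb R^n$ be compact and convex with $0\in\operatorname{int}F$, and let $F^0$ be its polar. Their gauges are

$$\rho_F(\xi)=\inf\{\lambda>0:\xi\in\lambda F\},\qquad \rho_{F^0}(y)=\max_{q\in F}\langle q,y\rangle .$$

Thus $\langle \xi,y\rangle\le\rho_F(\xi)\rho_{F^0}(y)$. The function $\rho_{F^0}$ is Lipschitz, hence differentiable almost everywhere. At a point $y\neq0$ of differentiability, any $q\in F$ realizing the maximum is a subgradient and so equals the gradient. Consequently

$$q=\nabla\rho_{F^0}(y)\quad\text{satisfies}\quad \rho_F(q)=1,\quad \langle q,y\rangle=\rho_{F^0}(y). \tag{2.2}$$

Let $f:[0,+\infty[\,\to[0,+\infty]$ be convex and lower semicontinuous, with $f(0)=0$. As in [6], we assume that $f$ is not identically zero and is finite at some positive point. Put

$$k=f'_+(0),\qquad a=\max\{s:f(s)=0\},\qquad b=\lim_{s\to\infty}f(s)/s\in\,]0,+\infty].$$

Extend $f$ by $+\infty$ to negative arguments, let $f^*$ be its conjugate, and set

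$$\varphi(t)=\sup\partial f^*(t),\qquad 0\le t<b .$$

As the right derivative of $f^*$, the function $\varphi$ is finite, nondecreasing and right-continuous [11, Theorem 24.1]. Also, $\varphi(t)$ is the largest minimum point of $s\mapsto f(s)-ts$ [11, Theorem 23.5]. In particular $\varphi(0)=a$, $\varphi(t)>0$ for $k<t<b$, and

$$f(s)\ge f(\varphi(t))+t\,(s-\varphi(t))\qquad\text{for all } s\ge0. \tag{2.3}$$

If $f$ is affine on no interval $[0,\varepsilon]$, then $f(s)>ks$ for all $s>0$, so that $k<b$ and $\varphi(k)=a=0$. Following [6], let $\gamma=\gamma_{n,f}$ equal $k$ if $n=1$ and $f$ is affine on no such interval, and let $\gamma=0$ otherwise. All we need to know about $\gamma$ is that

$$0\le\gamma<b,\qquad \varphi(\gamma)=a,\qquad (n-1)\gamma=0. \tag{2.4}$$

## 3 Local estimates

We first show that a strict subsolution cannot rise above a minimizer.

**Lemma 1.** *Let $L:\mathbb R^n\to[0,+\infty]$ be a convex Borel function, $u$ a minimizer of (1.1), and $G$ an open set with $\overline G\subset\Omega$. Let $w:\overline G\to\mathbb R$ and $p:\overline G\to\mathbb R^n$ be Lipschitz, with*

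$$p\in\partial L(\nabla w)\quad\text{and}\quad \operatorname{div}p>0\qquad\text{a.e. in }G.$$

*If $w\le u$ on $\partial G$, then $w\le u$ in $G$.*

**Proof.** For $\varepsilon>0$ the function $v=(w-\varepsilon-u)^+$ has compact support in $G$. Extend it by zero. Almost everywhere on $\{v>0\}$ the subgradient inequality gives $L(\nabla w)\le L(\nabla u)+\langle p,\nabla v\rangle$. Hence

$$I(u)\le I(u+v)\le I(u)+\int_G\langle p,\nabla v\rangle\,dx=I(u)-\int_G v\operatorname{div}p\,dx .$$

Since $I(u)$ is finite and $\operatorname{div}p>0$, we get $v=0$. Let $\varepsilon\to0$. ∎

The next statement is [6, Theorem 1]. Both $a=0$ and $a>0$ are allowed.

**Theorem 1.** *Let $L=f\circ\rho_F$ with $f$ and $F$ as in Section 2. Let $u$ be a minimizer of (1.1), and let $\bar x\in\Omega$, $\beta>0$ and $\mu\in\mathbb R$.*

**(i)** *If $u\ge\mu$ on $\bar x-\beta F^0\subset\Omega$ and $u(\bar x)>\mu+a\beta$, then for some $\eta>0$*

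$$u(x)\ge\mu+\varphi(\gamma+\eta)\bigl(\beta-\rho_{F^0}(\bar x-x)\bigr)\qquad\forall x\in\bar x-\beta F^0. \tag{3.1}$$

**(ii)** *If $u\le\mu$ on $\bar x+\beta F^0\subset\Omega$ and $u(\bar x)<\mu-a\beta$, then for some $\eta>0$*

$$u(x)\le\mu-\varphi(\gamma+\eta)\bigl(\beta-\rho_{F^0}(x-\bar x)\bigr)\qquad\forall x\in\bar x+\beta F^0. \tag{3.2}$$

**Proof.** By (2.1) it suffices to prove (i). Write $r=r(x)=\rho_{F^0}(\bar x-x)$. By continuity there are $c>a$ and $0<\alpha<\beta$ such that $u\ge\mu+c\beta$ on $\{r\le\alpha\}$. Set

$$h(s)=\gamma+\delta s^{-n},\qquad \eta=\delta\beta^{-n}.$$

Since $\varphi(\gamma)=a$ and $\varphi$ is right-continuous, we can take $\delta>0$ so small that $h(\alpha)<b$ and $\varphi(h(\alpha))\le c$. Then

$$\varphi(\gamma+\eta)\le\varphi(h(s))\le c\qquad\text{for }\alpha\le s\le\beta. \tag{3.3}$$

In particular, (3.1) holds on $\{r\le\alpha\}$. On the closure of $G=\{\alpha<r<\beta\}$ define the Lipschitz maps

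$$w(x)=\mu+\int_{r}^{\beta}\varphi(h(s))\,ds,\qquad p(x)=h(r)\,e,\quad\text{where } e=\frac{\bar x-x}{r}.$$

By (3.3) we have $w\le u$ on $\partial G$, and $w$ dominates the right-hand side of (3.1). It remains to check the two conditions on $p$ in Lemma 1.

The monotone function $\varphi\circ h$ has at most countably many jumps, and the level sets of $r$ are null. Hence $\nabla w=\varphi(h(r))\,q$ a.e., where $q=\nabla\rho_{F^0}(\bar x-x)$. By (2.2),

$$\rho_F(\nabla w)=\varphi(h(r))=\langle e,\nabla w\rangle .$$

Since $\rho_F(\xi)\ge\langle e,\xi\rangle$ for every $\xi$, inequality (2.3) with $t=h(r)$ gives

$$L(\xi)\ge L(\nabla w)+h(r)\bigl(\rho_F(\xi)-\rho_F(\nabla w)\bigr)\ge L(\nabla w)+\langle p,\xi-\nabla w\rangle .$$

Thus $p\in\partial L(\nabla w)$ a.e.

Finally, $p=g(r)(\bar x-x)$ with $g(s)=\gamma s^{-1}+\delta s^{-n-1}$, and $\langle\nabla r,\bar x-x\rangle=-r$ by (2.2). Using (2.4), we obtain a.e. in $G$

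$$\operatorname{div}p=-n\,g(r)-r\,g'(r)=(1-n)\gamma\,r^{-1}+\delta\,r^{-n-1}=\delta\,r^{-n-1}>0 .$$

Lemma 1 gives $u\ge w$ in $G$, and (3.1) follows. ∎

**Remark.** Any exponent greater than $n-1$ could replace $n$ in the definitions of $h$ and $\eta$. The exponent $n-1$ used in [6] gives $\operatorname{div}p=0$, and for such fields Lemma 1 is false. For example, take $L(\xi)=|\xi|$, the minimizer $u(x)=x^3$ on $]-1,2[$, and $w(x)=x$, $p=1$ on $G=\,]0,1[$. This explains why the earlier proof has to examine the affine pieces of $f$.

In dimension one the lemma also handles lagrangeans without symmetry. Let $\mathfrak L$ be the class of convex functions $L:\mathbb R\to[0,+\infty]$ with $L(0)=0$ that are finite near $0$ and are not identically zero on either half-line. For $L\in\mathfrak L$ write $\partial L(0)=[-k^-,k^+]$ and $\varphi_L(t)=\sup\partial L^*(t)$.

The following is [6, Theorem 2]. The constant $a^+$ or $a^-$ appearing there is zero under the corresponding nonaffinity hypothesis.

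**Theorem 2.** *Let $n=1$ and $L\in\mathfrak L$. Let $u$ be a minimizer of (1.1), and let $\beta>0$ and $u(\bar x)>\mu$.*

**(i)** *Suppose that $L$ is affine on no interval $[0,\varepsilon]$ and that $u\ge\mu$ on $[\bar x-\beta,\bar x]\subset\Omega$. Then for some $\eta>0$, on this interval,*

$$u(x)\ge\mu+\varphi_L(k^++\eta)(\beta+x-\bar x),\qquad\text{with }\varphi_L(k^++\eta)>0 .$$

**(ii)** *Suppose that $L$ is affine on no interval $[-\varepsilon,0]$ and that $u\ge\mu$ on $[\bar x,\bar x+\beta]\subset\Omega$. Then for some $\eta>0$, on this interval,*

$$u(x)\ge\mu-\varphi_L(-k^--\eta)(\beta+\bar x-x),\qquad\text{with }\varphi_L(-k^--\eta)<0 .$$

**Proof.** (i) As in Section 2, $\varphi_L$ is nondecreasing, vanishes and is right-continuous at $k^+$, and is positive to the right of $k^+$. Choose $\eta>0$ so small that $\varphi_L(k^++2\eta)$ is interior to $\operatorname{dom}L$ and is at most $(u(\bar x)-\mu)/\beta$. On $[\bar x-\beta,\bar x]$ put

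$$p(x)=k^++\eta+\frac{\eta}{\beta}(\beta+x-\bar x),\qquad w(x)=\mu+\int_{\bar x-\beta}^x\varphi_L(p(s))\,ds .$$

Then $p\in\partial L(w')$ a.e., $p'>0$, and $w\le u$ at both endpoints. Lemma 1 gives $u\ge w$, which implies the estimate.

(ii) Apply (i) to the minimizer $u(-x)$ for $\tilde L(\xi)=L(-\xi)$. For $t=k^-+\eta$ every element of $\partial L^*(-t)$ is negative, and

$$\varphi_{\tilde L}(t)=-\inf\partial L^*(-t)\ge-\varphi_L(-t)>0 .$$

This gives the stated estimate. ∎

## 4 The Strong Maximum Principle for $a=0$

For $L=f\circ\rho_F$, the conditions $\partial L^*(0)=\{0\}$ and $\partial L(0)=\{0\}$ mean $a=0$ and $k=0$, respectively. The next result is therefore [6, Theorem 3].

**Theorem 3.** *Let $\Omega$ be connected, and assume one of the following:*

**(i)** *$n=1$, and $L\in\mathfrak L$ is affine on no interval of the form $[0,\varepsilon]$ or $[-\varepsilon,0]$;*

**(ii)** *$L=f\circ\rho_F$ with $a=k=0$.*

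*Then every minimizer of (1.1) that attains its minimum or maximum in $\Omega$ is constant.*

**Proof.** By (2.1) we may suppose that $u$ attains its minimum $\mu$. Let $x^*\in\Omega$ be any point with $u(x^*)=\mu$.

In case (i), $\Omega$ is an interval. If $u(\bar x)>\mu$ for some $\bar x$, then Theorem 2, with $\beta$ slightly larger than $|\bar x-x^*|$, gives $u(x^*)>\mu$. This is a contradiction.

In case (ii), fix $\beta>0$ with $x^*-\beta F^0\subset\Omega$. For all $\bar x$ near $x^*$ we have $\bar x-\beta F^0\subset\Omega$ and $\rho_{F^0}(\bar x-x^*)<\beta$. If $u(\bar x)>\mu$ at such a point, then (3.1) gives $u(x^*)>\mu$, because $\gamma=k=0$ and $\varphi(\eta)>0$. Thus the nonempty set $\{u=\mu\}$ is both open and closed in $\Omega$, and so equals $\Omega$. ∎

## 5 The case $a>0$: comparison with a cone

From now on $L=f\circ\rho_F$ with $a>0$, so that $L$ vanishes exactly on $aF$. Cones of slope $a$ have zero energy, and they are the only comparison functions we need. For $y,z\in\mathbb R^n$ define the *metric interval*

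$$J(y,z)=\{x:\rho_{F^0}(x-y)+\rho_{F^0}(z-x)=\rho_{F^0}(z-y)\}.$$

It contains the segment $[y,z]$.

The set $F$ is *smooth* if it has a unique outer unit normal at each boundary point. In that case

$$J(y,z)=[y,z]. \tag{5.1}$$

Indeed, let $x\in J(y,z)\setminus\{y,z\}$, and choose $q\in F$ with $\langle q,z-y\rangle=\rho_{F^0}(z-y)$. Then necessarily $\langle q,x-y\rangle=\rho_{F^0}(x-y)$ and $\langle q,z-x\rangle=\rho_{F^0}(z-x)$. So $x-y$ and $z-x$ are both outer normals to $F$ at $q$, and hence are positively proportional.

We state the remaining results for lower bounds. The versions for upper bounds follow by (2.1).

**Theorem 4.** *Let $a>0$, and let $u$ be a minimizer of (1.1). Let $V\subset\Omega$ be open, let $\Gamma\subset V$ be nonempty and compact, and set*

$$\hat u(x)=\min_{y\in\Gamma}\{u(y)+a\rho_{F^0}(x-y)\},\qquad x\in\mathbb R^n. \tag{5.2}$$

*If $u\ge\hat u$ on $V$, then $u(\bar x)=\hat u(\bar x)$ at every $\bar x\in V$ such that $J(y,\bar x)\subset V$ for all $y\in\Gamma$.*

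**Proof.** For $\varepsilon\ge0$ consider the compact sets

$$K_\varepsilon=\{x\in\mathbb R^n:\hat u(x)+a\rho_{F^0}(\bar x-x)\le\hat u(\bar x)+\varepsilon\}.$$

If $x\in K_0$ and $y$ realizes the minimum defining $\hat u(x)$, then

$$u(y)+a\rho_{F^0}(x-y)+a\rho_{F^0}(\bar x-x)\le\hat u(\bar x)\le u(y)+a\rho_{F^0}(\bar x-y).$$

Hence $x\in J(y,\bar x)\subset V$. Thus $K_0\subset V$, and by compactness $K_\varepsilon\subset V$ for some $\varepsilon>0$.

Take the cone

$$w(x)=\hat u(\bar x)+\varepsilon-a\rho_{F^0}(\bar x-x),$$

whose gradient lies in $aF$ a.e. Since $u\ge\hat u$ on $V$, the set $U=\{x\in V:u(x)<w(x)\}$ is contained in $K_\varepsilon$. Replacing $u$ by $w$ on $U$ is therefore an admissible variation, and it lowers the energy by $\int_U L(\nabla u)\,dx$. This integral must vanish, so $\nabla u\in aF$ a.e. on $U$. It follows that $m=\min\{u,w\}$ satisfies $\nabla m\in aF$ a.e. in $V$.

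Now let $y$ realize the minimum defining $\hat u(\bar x)$. The mollifications of $m$ have gradients in $aF$ along $[y,\bar x]\subset V$. Integrating along this segment and passing to the limit, we find

$$m(\bar x)\le m(y)+a\rho_{F^0}(\bar x-y)\le\hat u(\bar x)<w(\bar x).$$

Therefore $u(\bar x)=m(\bar x)\le\hat u(\bar x)$. ∎

An open set $V$ is *densely star-shaped* with respect to $x_0\in V$ if the points $x$ with $[x_0,x]\subset V$ are dense in $V$. The next corollary gives [6, Theorems 4 and 5].

**Corollary 1 (one-point principle).** *Let $a>0$, let $u$ be a minimizer of (1.1), and let $V\subset\Omega$ be an open set containing $x_0$. Assume one of the following:*

**(i)** *$V=\{x:\rho_{F^0}(x-x_0)<R\}$ for some $R>0$;*

**(ii)** *$F$ is smooth and $V$ is densely star-shaped with respect to $x_0$.*

*If $u(x)\ge u(x_0)+a\rho_{F^0}(x-x_0)$ on $V$, then equality holds on $\overline V\cap\Omega$.*

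**Proof.** Apply Theorem 4 with $\Gamma=\{x_0\}$. In case (i), $J(x_0,\bar x)\subset V$ for every $\bar x\in V$, since $\rho_{F^0}(x-x_0)\le\rho_{F^0}(\bar x-x_0)$ for $x\in J(x_0,\bar x)$. In case (ii) the same inclusion holds for a dense set of $\bar x$, by (5.1). Continuity completes the proof. ∎

## 6 The multi-point principle

On a convex domain, Theorem 4 treats all contact points at once.

**Corollary 2.** *Let $a>0$, let $F$ be smooth, and let $\Omega$ be convex. Let $u$ be a minimizer of (1.1), let $\Gamma\subset\Omega$ be nonempty and compact, and define $\hat u$ by (5.2). If $u\ge\hat u$ on $\Omega$, then $u=\hat u$ on $\Omega$.*

**Proof.** By (5.1) and convexity, $J(y,\bar x)\subset\Omega$ for all $y,\bar x\in\Omega$. Apply Theorem 4 with $V=\Omega$. ∎

For $\Gamma=\{x_1,\dots,x_m\}$ and $\theta_i=u(x_i)$ this is [6, Theorem 6]. The extension of that theorem to test functions given by inf- and sup-convolutions is the subject of [7].
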